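\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tO}{\widetilde O}

\title{Component-wise EM for Mixing Proportions:\\ Global Rates and an Exponentially Slow Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract}: The component-wise EM algorithm for mixtures (CEMM) updates one component at a time and lets the proportions leave the simplex. We ask how its worst-case speed depends on the schedule of updates, when the $J$ component densities are known and only the proportions are estimated. If every cycle visits each component once, in any order, then $K$ cycles from uniform proportions bring the average log-likelihood within $(\log J+3\log K+3)/K$ of its maximum, for every sample. The first term is the one known for EM, and its coefficient cannot be lowered. A bound of order $m\log(JK)/K$ holds if each component receives a fixed number of visits per cycle, between $1$ and $m$. No polynomial bound survives if these numbers may switch between one and two. Suppose that an update is repeated once whenever it has decreased a proportion. Then, for an absolute constant $c>0$ and infinitely many $J$, there is a problem on which $\exp(J^c)$ cycles do not reach the accuracy that plain CEMM reaches in $O(J^2\log J)$ cycles.

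\section{Introduction}

Celeux, Chr\'etien, Forbes and Mkhadri (2001) introduced CEMM as a sequential version of the EM algorithm of Dempster, Laird and Rubin (1977). An iteration modifies a single mixture component, and the proportions are not renormalized afterwards. Their convergence results concern the stationarity of accumulation points. They leave the choice of the visiting order to the user, and they suggest adaptive orders as a topic for further work. In this paper we ask which schedules can be chosen without losing the global guarantee of EM.

We study the standard case in which EM has such a guarantee, namely the estimation of the proportions of $J$ known densities. There EM converges to a global maximizer (Csisz\'ar and Tusn\'ady 1984, Vardi, Shepp and Kaufman 1985; see also Cover 1984). From uniform proportions, its error in average log-likelihood after $K$ iterations is at most $\log J/(K+1)$, whatever the data (Zhao 2022).

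Less is known for sequential updates. For the related SAGE algorithm, Fessler and Hero (1994, 1995) obtained local rates and asymptotic convergence. For Euclidean block coordinate descent, $O(1/K)$ bounds hold in cyclic order (Beck and Tetruashvili 2013, Sun and Hong 2015), and more generally when every block is visited within each window of fixed length (Hong, Wang, Razaviyayn and Luo 2017). These bounds involve Lipschitz constants, which cannot be bounded independently of the data for a mixture likelihood. Without Lipschitz assumptions, Gao, Lu, Liu and Chu (2020) proved rates for Bregman coordinate descent with blocks drawn independently at random. Maskan, Halvachi, Sra and Yurtsever (2024) studied a randomized block EM algorithm. Kolumbus, Levy and Nisan (2023) proved convergence, without a rate, of related multiplicative updates in markets under adversarial schedules. To our knowledge, no global rate is available for CEMM in a deterministic order.

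We show that the order of the visits matters little in the worst case, while their numbers can matter exponentially. With one visit per component and cycle, in arbitrary and possibly adaptive orders, CEMM satisfies the bound of EM up to an additive $O((1+\log K)/K)$. Unequal numbers of visits still give a polynomial bound, provided they are the same in every cycle. In contrast with the Euclidean results above, a simple adaptive rule that visits each component once or twice per cycle can need exponentially many cycles.

Section \ref{em} recalls the bound for EM. In Section \ref{cemm} we describe the schedules and state the upper bounds. Section \ref{slow} presents the slow example, and Section \ref{concl} lists the questions left open. The three theorems are proved in the appendices.

\section{The EM algorithm for mixing proportions}
\label{em}

Let $\varphi_1,\ldots,\varphi_J$ be known densities, positive at the observations $y_1,\ldots,y_n$. We write $a_j$ for the function $i\mapsto\varphi_j(y_i)$ and $\E$ for the average over $i$. For a nonzero vector $p$ of nonnegative weights, put
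\[
|p|=\sum_j p_j,\qquad q_p=\sum_j p_ja_j,\qquad g_j(p)=\E\frac{a_j}{q_p}.
\]
The log-likelihood is $L(p)=n\E\log q_p$. The conditional probability of component $j$ is $t_j=p_ja_j/q_p$, so that
\begin{equation}\label{sum}
\E t_j=p_jg_j(p),\qquad \sum_j p_jg_j(p)=1.
\end{equation}
Let $p^*$ maximize $L$ on the closed simplex and let $q_*=q_{p^*}$. The optimality conditions and (\ref{sum}) give
\begin{equation}\label{kkt}
\E(a_j/q_*)=1\quad\mbox{whenever }p_j^*>0.
\end{equation}
We measure the accuracy of $p$ after normalization, by
\[
\gap(p)=\frac1n\big\{L(p^*)-L(p/|p|)\big\}.
\]

An EM iteration multiplies all the $p_j$ simultaneously by $g_j(p)$. On the simplex, (\ref{kkt}) and Jensen's inequality give $\gap(p)\le\sum_jp_j^*\log g_j(p)$. The right-hand side telescopes along the iterations. The gap after $K$ iterations is therefore at most $\KL(p^*\|p^0)/(K+1)$, where $\KL(p^*\|p^0)=\sum_jp_j^*\log(p_j^*/p_j^0)$ (Zhao 2022, Theorem 1). Lemma \ref{cycle} below adapts this argument.

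Multiplying all the $a_j(i)$ by a positive factor depending only on $i$ changes neither the $g_j$ nor the gap. Hence every positive array $(a_j(i))$ arises from a Gaussian mixture in $\mathbb R^J$: take identity variance matrices, the canonical basis vectors as means, and $y_i=(\log a_j(i))_{j\le J}$. We will describe our examples by their arrays.

\section{Component-wise EM with a schedule}
\label{cemm}

\subsection{Visits, cycles and schedules}

The algorithm starts from a probability vector $p^0$ with positive entries. A {\em visit} to component $j$ is the update
\[
p_j\leftarrow p_j\,g_j(p),
\]
the other weights being unchanged. This is the CEMM iteration for known densities. A {\em cycle} is a finite sequence of visits in which every component occurs, and a {\em schedule} is a sequence of cycles. We denote by $p^k$ the vector obtained after $k$ cycles.

A schedule is {\em regular} if there are integers $m_j\ge1$ such that every cycle visits component $j$ exactly $m_j$ times. It is {\em simple} if all the $m_j$ equal $1$. In both cases the order may change from cycle to cycle, and it may depend on the data and on the iterates. The usual cyclic CEMM is simple. Every periodic sequence of visits that includes all the components is regular.

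\subsection{The modified log-likelihood over one cycle}

Celeux et al.\ (2001) showed that CEMM does not decrease the modified log-likelihood $\Lambda(p)=L(p)-n(|p|-1)$. We work with
\begin{equation}\label{delta}
\delta(p)=\frac{L(p^*)-\Lambda(p)}n=\E\log\frac{q_*}{q_p}+|p|-1=\gap(p)+\psi(|p|),
\end{equation}
where $\psi(x)=x-1-\log x\ge0$. We put $\delta_k=\delta(p^k)$ and $\Delta_k=\delta_{k-1}-\delta_k$.

Let $h(g)=g\log g-g+1$. Then
\begin{equation}\label{h}
h(g)\ge(\sqrt g-1)^2\quad(g>0),\qquad h(g)\ge\tfrac12\,g\log^2g\quad(0<g\le1).
\end{equation}
The first inequality follows from $\log\sqrt g\ge1-1/\sqrt g$. The second is $e^x\ge1+x+x^2/2$ with $g=e^{-x}$. The next lemma is the one-coordinate form of an inequality of Cover (1984).

\begin{lemma}\label{descent}
A visit that multiplies $p_j$ by $g=g_j(p)$ multiplies $q_p$ pointwise by at least $g^{t_j}$. It decreases $\delta$ by at least $p_jh(g)$.
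\end{lemma}
{\bf Proof}. The mixture is multiplied by $1-t_j+t_jg\ge g^{t_j}$. By (\ref{sum}), $\E\log q_p$ increases by at least $p_jg\log g$, while $|p|$ increases by $p_j(g-1)$. \hfill$\Box$

\medskip
Two difficulties prevent a direct use of the argument for EM. The factors of one cycle are computed at different points, and $|p|$ may exceed $1$. The next two lemmas control these effects through the visits that decrease a weight. For a visit $\nu$, we write $p_\nu$ and $t_\nu$ for the weight and the conditional probability of the visited component just before the visit, and $g_\nu$ for the factor applied.

\begin{lemma}\label{cycle}
Consider a cycle from $p$ to $p'$ that visits each component $j$ exactly $m_j$ times, and let $V=\sum_{\nu:\,g_\nu<1}p_\nu g_\nu\log(1/g_\nu)$. Then
\[
\delta(p')\le\sum_j\frac{p_j^*}{m_j}\log\frac{p_j'}{p_j}+|p'|-1+V.
\]
\end{lemma}
{\bf Proof}. Let $\bar q$ be the pointwise maximum of all the mixtures met during the cycle. By Lemma \ref{descent},
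\[
\log\bar q\le\log q_{p'}+\sum_{\nu:\,g_\nu<1}t_\nu\log(1/g_\nu),
\]
so that $\E\log\bar q\le\E\log q_{p'}+V$. If $\nu$ is a visit to $j$ and $p_j^*>0$, then (\ref{kkt}) and Jensen's inequality give
\[
\log g_\nu\ge\log\E\Big[\frac{a_j}{q_*}\,\frac{q_*}{\bar q}\Big]\ge\E\Big[\frac{a_j}{q_*}\log\frac{q_*}{\bar q}\Big].
\]
Average over the $m_j$ visits to $j$, multiply by $p_j^*$ and sum over $j$. We obtain
\[
\sum_j\frac{p_j^*}{m_j}\log\frac{p_j'}{p_j}\ge\E\log\frac{q_*}{\bar q}\ge\E\log\frac{q_*}{q_{p'}}-V,
\]
and we conclude by (\ref{delta}). \hfill$\Box$

\begin{lemma}\label{mass}
If a cycle from $p$ to $p'$ visits each component once, then
\[
|p'|-1\le\sum_{\nu:\,g_\nu<1}p_\nu g_\nu(1-g_\nu).
\]
In particular, $|p^k|\le4/3$ for all $k$ under a simple schedule.
\end{lemma}
{\bf Proof}. Let $\underline p_j=\min(p_j,p_j')$. Every vector met during the cycle dominates $\underline p$, so the factor applied to $j$ is at most $g_j(\underline p)$. By (\ref{sum}) at $\underline p$, we get $\sum_\nu p_\nu\min(1,g_\nu)\,g_\nu\le1$. Subtracting this from $|p'|=\sum_\nu p_\nu g_\nu$ gives the inequality. It implies $|p'|\le1+|p|/4$, and the last claim follows by induction. \hfill$\Box$

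\subsection{Rate of convergence}

For the $k$th cycle, let $V_k$ be the quantity $V$ of Lemma \ref{cycle}, and put $R_k=|p^k|-1+V_k$.

\begin{proposition}\label{tele}
For a regular schedule and every $K\ge1$,
\[
K\delta_K\le\sum_j\frac{p_j^*}{m_j}\log\frac{p_j^K}{p_j^0}+\sum_{k=1}^K\big\{R_k-(k-1)\Delta_k\big\}.
\]
\end{proposition}
{\bf Proof}. Sum Lemma \ref{cycle} over the first $K$ cycles. The logarithms telescope because the $m_j$ do not depend on the cycle. On the left-hand side, $\sum_{k=1}^K\delta_k=K\delta_K+\sum_{k=1}^K(k-1)\Delta_k$. \hfill$\Box$

\medskip
For a simple schedule, $R_k$ is at most a constant times $\sqrt{\Delta_k}$. This leads to the following theorem, proved in Appendix \ref{app1}.

\begin{theorem}\label{th1}
For every sample, every simple schedule and every $K\ge1$,
\[
\gap(p^K)\le\frac{\KL(p^*\|p^0)+3\log K+3}{K}.
\]
If $p^0$ is uniform, then $\gap(p^K)\le(\log J+3\log K+3)/K$.
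\end{theorem}

The maximizer $p^*$ need not be unique or interior. The coefficient of $\log J$ is optimal, as the next example shows.

\begin{proposition}\label{sharp}
Let $J\ge3$ and $K\ge\log J$. There is a problem with one observation on which every simple schedule, started from uniform proportions, gives
\[
\gap(p^K)\ge\Big(1-\frac5{\log J}\Big)\frac{\log J-\log\log J}K.
\]
\end{proposition}
{\bf Proof}. Let $\alpha=(\log J-\log\log J)/K\in(0,1]$. Take $a_1=1$ and $a_j=e^{-\alpha}$ for $j\ge2$. A visit to $j$ replaces $q_p$ by $(1-t_j)q_p+t_ja_j$, so $|p|\ge q_p\ge e^{-\alpha}$ at all times. Hence $p_1^K\le e^{\alpha K}/J=1/\log J$, and $\pi=p_1^K/|p^K|\le e/\log J$. Finally
\[
\gap(p^K)=\alpha-\log\{1+\pi(e^\alpha-1)\}\ge\alpha\{1-(e-1)\pi\},
\]
and $e(e-1)<5$. \hfill$\Box$

\medskip
Thus, as $J\to\infty$ with $\log J\le K\le J^{o(1)}$, the worst-case gap from uniform proportions is $(1+o(1))\log J/K$ for every rule that produces simple schedules. The same example and the bound of Section \ref{em} give the same value for EM. Unequal numbers of visits are covered by the following theorem, proved in Appendix \ref{app2}.

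\begin{theorem}\label{th2}
Let $p^0$ be uniform. For every sample, every regular schedule with $\max_jm_j\le m$ and every $K\ge1$,
\[
\gap(p^K)\le\frac{11\,m\,\{1+\log(JK)\}}K.
\]
\end{theorem}

\section{An exponentially slow schedule}
\label{slow}

When many components are superfluous, it is tempting to spend extra updates on those that are shrinking. Fix an integer $d\ge1$ and consider the following rule.

\medskip\noindent
{\bf Repeat rule with period $d$}: Each cycle goes through the components once, in any order. If the index of the cycle is a multiple of $d$, a component whose weight is decreased by its visit is immediately visited a second time.

\medskip
Every component is visited once or twice per cycle, and no visit decreases $\Lambda$. For large $d$, only a small fraction of the cycles differ from those of a simple schedule.

\begin{theorem}\label{th3}
There is an absolute constant $c>0$ with the following property. For every $d\ge1$ and infinitely many $J$, there are $J$ known Gaussian densities on $\mathbb R^J$ and a sample of size at most $J$ such that CEMM with the repeat rule of period $d$, started from uniform proportions, satisfies
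\[
\gap(p^K)\ge J^{-2}\quad\mbox{for all }K\le\exp(J^c),
\]
whatever the orders used in the cycles.
\end{theorem}

By Theorem \ref{th1}, omitting the second visits brings the gap below $J^{-2}$ in $O(J^2\log J)$ cycles. We describe the example here and analyze it in Appendix \ref{app3}.

Let $A$ be a large absolute integer and let $N$ be large in terms of $A$ and $d$. Put
\[
s=N^{-A},\qquad J=s^{-5},\qquad\eta=N^{-4},\qquad\lambda=\frac{s^4}{16N}.
\]
Define the $N\times N$ matrix $B$ by $(Bx)_i=x_i-2x_{i+1}+x_{i+2}$, coordinates outside $\{1,\ldots,N\}$ being zero. Then $(B^{\sf T}x)_l=x_l-2x_{l-1}+x_{l-2}$, and
\begin{equation}\label{inv}
x_l=\sum_{i=l}^N(i-l+1)(Bx)_i,\qquad x_i=\sum_{l=1}^i(i-l+1)(B^{\sf T}x)_l.
\end{equation}
Let $\mathbf 1$ be the vector of ones and $\gamma_i=i(i+1)/2$, so that $B^{\sf T}\gamma=\mathbf 1$. Let $\beta=\mathbf 1-\eta\gamma$, a vector with positive entries.

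There are $2N$ observations, indexed by $(i,\pm)$ with $1\le i\le N$, and
\[
a_j(i,\pm)=1-c_j\pm b_{j,i}.
\]
The numbers $c_j$ and the vectors $b_j\in\mathbb R^N$ are as follows, $B_l$ being the $l$th column of $B$.
\begin{center}
\begin{tabular}{l|c|c|c}
type of component & number & $c_j$ & $b_j$\\ \hline
chain, $l=1,\ldots,N$ & $N$ & $0$ & $B_l/4$\\
clock & $s^{-4}$ & $s^6$ & $s^3N\gamma/4$\\
base & $J-N-s^{-4}$ & $0$ & $-s^4\beta/4$
\end{tabular}
\end{center}
All entries of this array lie in $[1/2,3/2]$.

Write $s^4\xi_l$ for the weight of the $l$th chain component, $sw/N$ for the total clock weight and $u$ for the total base weight. Put $z=\mathbf 1-B\xi$. Then $q_p(i,\pm)=M\pm Y_i$, where
\begin{equation}\label{MY}
\begin{aligned}
M&=\sum_j(1-c_j)p_j=|p|-s^7w/N,\\
Y&=\sum_jp_jb_j=-\frac{s^4}4\big\{z-(\eta+w)\gamma+(u-1)\beta\big\}.
\end{aligned}
\end{equation}
At the uniform starting point, $\xi_l=s$, $w=N$ and $M=1-s^7$. Moreover,
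\begin{equation}\label{exact}
\delta(p)=\psi(M)+\frac{s^7w}N-\frac1{2N}\sum_{i=1}^N\log\Big(1-\frac{Y_i^2}{M^2}\Big).
\end{equation}
Indeed, the right-hand side equals $|p|-1-\E\log q_p$ and is nonnegative. It vanishes at a probability vector with $w=0$ and $\xi=uB^{-1}\beta$, which exists by (\ref{inv}). Hence $\E\log q_*=0$, and (\ref{exact}) follows.

Informally, the example works as follows. The clock components first drive all the chain weights to very small values and then fade away. The chain components return one after the other. While component $r$ is returning, its logarithm gains about $\lambda$ per visit and that of component $r+1$ loses about $\lambda$ per visit. Under the repeat rule the loss is about $1+1/d$ times the gain, so the waiting times grow geometrically.

Chains of geometrically growing waiting times were used by Du et al.\ (2017) for gradient descent and by Li, Wei, Chi and Chen (2023) for policy gradient methods, on nonconvex problems. Here the log-likelihood is concave and the delay is caused by the schedule.

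\section{Concluding remarks}
\label{concl}

For known component densities, CEMM keeps a data-independent global rate under any reordering of its cycles. Changing the numbers of visits from one cycle to another can make the running time exponential, although the modified log-likelihood remains monotone.

We do not know whether the term $\log K$ in Theorem \ref{th1} is necessary, for a fixed order or for changing orders. It affects the order of the bound only when $K$ is superpolynomial in $J$. Our upper bounds do not cover the estimation of means and variances. The example of Theorem \ref{th3} is a high-dimensional worst case with a small exponent $c$, and we make no claim about the repeat rule on typical samples.

\appendix

\section{Proof of Theorem \ref{th1}}
\label{app1}

By Lemma \ref{mass},
\[
R_k\le\sum_{\nu:\,g_\nu<1}p_\nu g_\nu\{1-g_\nu+\log(1/g_\nu)\},
\]
the sum running over the visits of cycle $k$. Since $|p^0|=1$, we get $R_1\le1/4+1/e<0.62$.

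For $k\ge2$, we use $1-g\le\log(1/g)$, the Cauchy-Schwarz inequality, (\ref{h}) and Lemmas \ref{descent} and \ref{mass}:
\begin{align*}
R_k&\le2\Big(\sum_{\nu}p_\nu g_\nu\Big)^{1/2}\Big(\sum_{\nu:\,g_\nu<1}p_\nu g_\nu\log^2g_\nu\Big)^{1/2}\\
&\le2\sqrt{\frac{8\Delta_k}3}\le(k-1)\Delta_k+\frac8{3(k-1)}.
\end{align*}
Jensen's inequality gives
\[
\sum_jp_j^*\log\frac{p_j^K}{p_j^0}\le\KL(p^*\|p^0)+\log|p^K|\le\KL(p^*\|p^0)+0.29.
\]
Since $\sum_{k=2}^K1/(k-1)\le\log K+0.58$, Proposition \ref{tele} yields
\[
K\delta_K\le\KL(p^*\|p^0)+\tfrac83\log K+2.5.
\]
The theorem follows from $\gap\le\delta$. \hfill$\Box$

\section{Proof of Theorem \ref{th2}}
\label{app2}

Fix a cycle $k$ and put $\omega=\sqrt{m\Delta_k}$. Let $\underline p_j$ and $\bar p_j$ be the smallest and the largest value of the $j$th weight during the cycle. Let $\ell_j$ be the sum of $|\sqrt{p_\nu g_\nu}-\sqrt{p_\nu}|$ over the visits to $j$. By Lemma \ref{descent}, (\ref{h}) and the Cauchy-Schwarz inequality, $\sum_j\ell_j^2\le\omega^2$.

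The value $\underline p_j$ is attained just before or just after some visit $\nu$ to $j$. Put $r_j=\underline p_j\min(1,g_\nu)$. Since $g_\nu\le g_j(\underline p)$, (\ref{sum}) gives $\sum_jr_j\le1$. If $g_\nu\ge1$, then $r_j=\underline p_j$. Otherwise $\underline p_j=p_\nu g_\nu$ and
\[
\sqrt{\underline p_j}-\sqrt{r_j}=\sqrt{p_\nu g_\nu}\,(1-\sqrt{g_\nu})\le\ell_j.
\]
In both cases $\sqrt{\bar p_j}\le\sqrt{r_j}+2\ell_j$. The triangle inequality then gives $|p^k|\le|\bar p|\le(1+2\omega)^2$. Next, $g\log(1/g)\le1-g$, so that
\[
V_k\le\sum_{\nu:\,g_\nu<1}p_\nu(1-g_\nu)\le2\sum_j\sqrt{\bar p_j}\,\ell_j\le2\omega(1+2\omega).
\]
Hence $R_k\le6\omega+8\omega^2$. As $6\omega\le k\Delta_k+9m/k$, we obtain
\[
R_k-(k-1)\Delta_k\le9m\,(1/k+\Delta_k).
\]
Now $\sum_k\Delta_k\le\delta_0\le\log J$, because $q_*\le Jq_{p^0}$. Also $\log x\le1+\psi(x)$ for $x>0$, so $\log|p^K|\le1+\delta_K\le1+\log J$. The first sum in Proposition \ref{tele} is therefore at most $1+2\log J$, and
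\[
K\delta_K\le1+2\log J+9m\,(1+\log K+\log J)\le11m\,\{1+\log(JK)\}.
\]
\hfill$\Box$

\section{Proof of Theorem \ref{th3}}
\label{app3}

We write $\tO(x)$ for a quantity bounded in absolute value by $N^Cx$, where $C$ is an absolute constant that does not depend on $A$ or $d$. Only finitely many such constants occur. We fix $A$ so large that $N^Cs^{1/2}\le N^{-10}$ for all of them, and then let $N\to\infty$. All estimates are uniform over cycles, components and orders. A {\em state} is the weight vector at the start or after any visit, and $\|\cdot\|$ is the Euclidean norm.

\medskip\noindent
{\bf Step 1: expansions.} Call a state {\em admissible} if
\[
\max_l\xi_l\le N^3,\qquad w\le N,\qquad|M-1|\le s^{13/2}.
\]
At such a state, (\ref{MY}) gives $u=1+\tO(s)$ and $\|Y\|=\tO(s^4)$. Hence
\[
Mg_j=\frac1N\sum_{i=1}^N\frac{1-c_j-b_{j,i}Y_i/M}{1-Y_i^2/M^2}=1-c_j-\frac{\langle b_j,Y\rangle}N+\tO(s^8).
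\]
Put $\rho_l=(B^{\sf T}z)_l-\eta-w$. Using $B^{\sf T}\gamma=\mathbf 1$, we find
\begin{equation}\label{Mg}
Mg_j-1=\begin{cases}
\tO(s^8)&\mbox{for a base component,}\\
-s^6+\tO(s^7)&\mbox{for a clock component,}\\
\lambda\{\rho_l+\tO(s)\}&\mbox{for the $l$th chain component.}
\end{cases}
\end{equation}
Thus every factor is $1+\tO(s^4)$, and
\begin{equation}\label{rates}
\log g_j=-s^6\{1+o(1)\}\ \mbox{ (clock)},\qquad\log g_l=\lambda\{\rho_l+\tO(s)\}\ \mbox{ (chain)}.
\end{equation}

Let $\Phi=32Ns^{-8}\delta$. By Lemma \ref{descent}, no visit increases $\Phi$. At an admissible state with $w\le s^2$, (\ref{MY}) and (\ref{exact}) give $\Phi=\|z-\eta\gamma\|^2+\tO(s)$. Since $\|\eta\gamma\|\le N^{-3/2}$, at such a state
\begin{equation}\label{Phi}
\sqrt\Phi=\|z\|+O(N^{-3/2}).
\end{equation}
In particular, $\Phi=\|z\|^2+o(1)$ as soon as one of these two quantities is $O(N)$.

\medskip\noindent
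{\bf Step 2: all states are admissible.} The initial state is admissible. We follow the algorithm up to and including the first non-admissible state, if there is one. Every visit considered then starts from an admissible state. We check that each of the three conditions is preserved.

By (\ref{rates}), no visit increases $w$, and a cycle multiplies $w$ by a factor between $\exp(-3s^6)$ and $\exp(-s^6/2)$.

A visit to $j$ replaces $M-1$ by
\[
(1-\pi_j)(M-1)+\pi_j(Mg_j-1),\qquad\pi_j=(1-c_j)p_j/M\in[0,1].
\]
The base, clock and chain components have total weights $O(1)$, $O(s)$ and $\tO(s^4)$. By (\ref{Mg}), the terms $\pi_j|Mg_j-1|$ of one cycle therefore sum to $\tO(s^7)$. The $\pi_j$ of a complete cycle sum to at least $1/2$, because $u=1+o(1)$. So $|M-1|$ rises by at most $\tO(s^7)$ within a cycle, and its value at the end of a cycle is at most $e^{-1/2}$ times its value at the start, plus $\tO(s^7)$. It follows that, at all the states considered,
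\begin{equation}\label{M}
M-1=\tO(s^7),\qquad|p|-1=\tO(s^7).
\end{equation}

It remains to bound $\xi$. Let $k_1$ be the first $k$ such that $w\le s^2$ at $p^k$. The decay of $w$ shows that this takes $O(As^{-6}\log N)$ cycles. As long as $\max_l\xi_l\le s$, we have $z_i=1+O(s)$ for all $i$. Since $B^{\sf T}\mathbf 1=(1,-1,0,\ldots,0)$, (\ref{rates}) then gives $\log g_l\le\lambda(1-w)$ for all $l$.

During the first $\lfloor s^{-6}/5\rfloor$ cycles, $w\ge N/2$. Each $\log\xi_l$ therefore decreases throughout these cycles, by at least $\lambda s^{-6}N/11$ in total. From then until the end of cycle $k_1$, it regains at most $2\lambda$ per cycle, hence $O(\lambda s^{-6}A\log N)$ in total. Thus $\max_l\xi_l\le s$ up to the end of cycle $k_1$, and at $p^{k_1}$ we have
\begin{equation}\label{start}
\max_l\xi_l\le se^{-D},\qquad\Phi=N+o(1),\qquad\mbox{where }D=\lambda s^{-6}=\frac{s^{-2}}{16N}.
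\end{equation}
At any later admissible state, (\ref{Phi}) and the monotonicity of $\Phi$ give $\|z\|\le2\sqrt N$. Then $\|B\xi\|\le3\sqrt N$, and (\ref{inv}) gives $\max_l\xi_l\le3N^2$. One more visit cannot raise this above $N^3$.

Hence there is no first non-admissible state, and the conclusions of this step hold along the whole trajectory.

\medskip\noindent
{\bf Step 3: quiet cycles.} Call a cycle $k>k_1$ {\em quiet} if $\Delta_k\le s^4\lambda^2\eta^4$, and {\em active} otherwise. By (\ref{start}), $\delta_{k_1}\le s^8$. The number $Q$ of active cycles therefore satisfies $\lambda Q\le16N^{17}$. By (\ref{rates}), a visit changes $\log\xi_l$ by $\tO(\lambda)$. So there is a number $W=\tO(1)$ which bounds both $\lambda(Q+1)$ and, for each $l$, the total variation of $\log\xi_l$ over all the active cycles. Note that $NW=o(D)$.

Suppose that $\xi_l\ge\eta^2$ at the start of a quiet cycle. At the first visit to this component, Lemma \ref{descent} and (\ref{h}) give $|\sqrt{g_l}-1|\le\lambda\eta$. By (\ref{rates}), $|\rho_l|\le(2+o(1))\eta$ at that moment. Since $w\le s^2$ and $\xi$ moves by $\tO(s^4)$ during a cycle, $|(B^{\sf T}z)_l|\le4\eta$ at the start of the cycle. By (\ref{inv}), the following implication holds at the start of every quiet cycle, for every $r$:
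\begin{equation}\label{quiet}
\xi_1,\ldots,\xi_r\ge\eta^2\quad\Longrightarrow\quad|z_1|,\ldots,|z_r|\le4N^{-2}.
\end{equation}

\medskip\noindent
{\bf Step 4: the stages.} Let $D_r=\{1+1/(2d)\}^{r-1}D$. Consider the following properties of a state:
\[
(P_r)\qquad\Phi\le N-r+1.05,\qquad\log\xi_r\le-D_r,\qquad\xi_l\le se^{-D+(r-1)W}\ \ (l>r).
\]
By (\ref{start}), $(P_1)$ holds at $p^{k_1}$. Suppose that $(P_r)$ holds at $p^{k_r}$, with $r<N$. Let $k_{r+1}\le\infty$ be the first $k\ge k_r$ such that $\xi_r\ge\eta^2$ at $p^k$ and cycle $k+1$ is quiet. The cycles $k$ with $k_r<k\le k_{r+1}$ form {\em stage $r$}.

We show by induction on $k$ that, at every $p^k$ with $k_r\le k\le k_{r+1}$,
\begin{equation}\label{small}
\xi_l\le se^{-D+rW}\le s\qquad(l>r).
\end{equation}
This holds at $k_r$. Assume that it holds up to $k$. At $p^k$ we then have
\[
z_i=1+O(s)\quad(i>r),\qquad z_r=1-\xi_r+O(s).
\]
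By $(P_r)$, the monotonicity of $\Phi$ and (\ref{Phi}), it follows that $\sum_{i\le r}z_i^2\le1.1$. Let $l<r$ and $\kappa=r-l+1\ge2$. We have $\sum_{i\le\kappa}i^2\le\frac59(\sum_{i\le\kappa}i)^2$ and $\sum_{i\le\kappa}i\ge3$. Hence (\ref{inv}) and the Cauchy-Schwarz inequality give
\begin{equation}\label{big}
\xi_l=\sum_{i=l}^N(i-l+1)(1-z_i)\ge\sum_{i=1}^\kappa i-\Big(1.1\sum_{i=1}^\kappa i^2\Big)^{1/2}-\tO(s)\ge\frac12.
\end{equation}

Suppose now that $k<k_{r+1}$ and that cycle $k+1$ is quiet. Then $\xi_r<\eta^2$ at $p^k$, by the definition of $k_{r+1}$. Also $z_i=O(N^{-2})$ for $i<r$, by (\ref{quiet}) and (\ref{big}). Recall that $\rho_l=z_l-2z_{l-1}+z_{l-2}-\eta-w$. Throughout this cycle we therefore have
\begin{equation}\label{signs}
\rho_r=1+o(1),\qquad\rho_{r+1}=-1+o(1),\qquad\rho_l\le-\eta+\tO(s)\quad(l\ge r+2).
\end{equation}
By (\ref{rates}), every visit to a chain component $l>r$ in this cycle decreases its weight. Within the stage, these weights can thus increase only in active cycles, by a total factor of at most $e^W$. This completes the induction proving (\ref{small}).

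Assume that $k_{r+1}$ is finite. We check $(P_{r+1})$ at $p^{k_{r+1}}$. Its last part is contained in (\ref{small}). The next cycle is quiet and $\xi_1,\ldots,\xi_r\ge\eta^2$, so (\ref{quiet}) and (\ref{Phi}) give $\Phi=N-r+o(1)$. This is the first part.

For the second part, let $\tau$ be the number of quiet cycles in stage $r$. By (\ref{signs}), the first visit to component $r$ in such a cycle increases its weight, so this visit is not repeated. Hence
\[
\log\eta^2\le-D_r+\{1+o(1)\}\lambda\tau+W,
\]
which gives
\begin{equation}\label{tau}
\lambda\tau\ge\{1-o(1)\}D_r.
\end{equation}
At least $\tau/d-Q-1$ of these quiet cycles have an index divisible by $d$, and in each of them component $r+1$ is visited twice. Since $\xi_{r+1}\le1$ at the start of the stage, at its end
\[
\log\xi_{r+1}\le-\{1-o(1)\}\Big(1+\frac1d\Big)\lambda\tau+2W\le-\Big(1+\frac1{2d}\Big)D_r=-D_{r+1}.
\]
Thus $(P_{r+1})$ holds.

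\medskip\noindent
{\bf Step 5: conclusion.} Let $T=\{1+1/(2d)\}^N$. Either some stage $r<N$ never ends, or, by (\ref{tau}), stage $N-1$ contains at least $D_{N-1}/(2\lambda)\ge T$ cycles. In both cases, (\ref{small}) provides $k\ge\max(T,k_1)$ such that $\xi_N\le s$ at $p^k$. At this state $z_N=1-\xi_N\ge1-s$, so $\Phi\ge1/2$ by (\ref{Phi}).

By monotonicity, $\delta_K\ge s^8/(64N)$ for all $K\le T$. By (\ref{delta}) and (\ref{M}), for these $K$,
\[
\gap(p^K)\ge\frac{s^8}{64N}-\tO(s^{14})\ge s^{10}=J^{-2}.
\]
Finally $N=J^{1/(5A)}$, so $T\ge\exp\{N/(3d)\}\ge\exp(J^{1/(6A)})$ for large $N$. The array is realized by Gaussian densities as explained in Section \ref{em}, with $2N\le J$ observations. The theorem holds with $c=1/(6A)$. \hfill$\Box$

\bigskip\noindent
{\bf References}
\begin{description}
\item[] Beck, A., and Tetruashvili, L. (2013), ``On the convergence of block coordinate descent type methods'', {\em SIAM Journal on Optimization}, 23, 2037-2060.
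\item[] Celeux, G., Chr\'etien, S., Forbes, F., and Mkhadri, A. (2001), ``A component-wise EM algorithm for mixtures'', {\em Journal of Computational and Graphical Statistics}, 10, 697-712. Also arXiv:1201.5913.
\item[] Cover, T. M. (1984), ``An algorithm for maximizing expected log investment return'', {\em IEEE Trans. Information Theory}, 30, 369-373.
\item[] Csisz\'ar, I., and Tusn\'ady, G. (1984), ``Information geometry and alternating minimization procedures'', {\em Statistics and Decisions}, Supplement 1, 205-237.
\item[] Dempster, A. P., Laird, N. M., and Rubin, D. B. (1977), ``Maximum likelihood from incomplete data via the EM algorithm'', {\em J. Roy. Stat. Soc. Ser. B}, 39, 1-38.
\item[] Du, S. S., Jin, C., Lee, J. D., Jordan, M. I., P\'oczos, B., and Singh, A. (2017), ``Gradient descent can take exponential time to escape saddle points'', {\em Advances in Neural Information Processing Systems}, 30.
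\item[] Fessler, J. A., and Hero, A. O. (1994), ``Space-alternating generalized expectation-maximization algorithm'', {\em IEEE Trans. Signal Processing}, 42, 2664-2677.
\item[] Fessler, J. A., and Hero, A. O. (1995), ``Penalized maximum-likelihood image reconstruction using space-alternating generalized EM algorithms'', {\em IEEE Trans. Image Processing}, 4, 1417-1429.
\item[] Gao, T., Lu, S., Liu, J., and Chu, C. (2020), ``Randomized Bregman coordinate descent methods for non-Lipschitz optimization'', arXiv:2001.05202.
\item[] Hong, M., Wang, X., Razaviyayn, M., and Luo, Z.-Q. (2017), ``Iteration complexity analysis of block coordinate descent methods'', {\em Mathematical Programming}, 163, 85-114.
\item[] Kolumbus, Y., Levy, M., and Nisan, N. (2023), ``Asynchronous proportional response dynamics: convergence in markets with adversarial scheduling'', arXiv:2307.04108.
\item[] Li, G., Wei, Y., Chi, Y., and Chen, Y. (2023), ``Softmax policy gradient methods can take exponential time to converge'', {\em Mathematical Programming}, 201, 707-802.
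\item[] Maskan, H., Halvachi, P., Sra, S., and Yurtsever, A. (2024), ``Randomized block coordinate DC programming'', arXiv:2411.11664.
\item[] Sun, R., and Hong, M. (2015), ``Improved iteration complexity bounds of cyclic block coordinate descent for convex problems'', arXiv:1512.04680.
\item[] Vardi, Y., Shepp, L. A., and Kaufman, L. (1985), ``A statistical model for positron emission tomography'', {\em J. Amer. Stat. Ass.}, 80, 8-20.
\item[] Zhao, R. (2022), ``Convergence rate analysis of the multiplicative gradient method for PET-type problems'', arXiv:2109.05601.
\end{description}

\end{document}
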